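# WHEN DECISIONS JUMP: EXACT REGRET GRADIENTS ON EVERY COMPACT FEASIBLE SET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent theorem in Decision-Focused Learning (DFL) factors the regret gradient of a predictive distribution into a field Jacobian, a solution sensitivity, and a field residual. It requires polyhedral constraints, a smooth convex objective, and a nondegenerate solution. We prove that the factorization holds on every compact feasible set, for costs that may be nonsmooth and nonconvex and for decisions that may jump. The sensitivity matrix becomes a positive semidefinite *sensitivity measure*, and the identity is integrated over a constant offset of the field. At regular solutions the offset can be dropped and the earlier formula is recovered, but in general some averaging is necessary. Our formula gives the directional derivative at every parameter value, and for convex and mixed-binary convex problems it always gives a gradient. For every convex problem, one solve with one added equality constraint, together with its sensitivity, yields an unbiased estimate of this gradient. Its second-moment bound involves neither curvature nor the number of parameters, and over compact feasible sets the bound is sharp in every dimension.

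## 1 INTRODUCTION

In Decision-Focused Learning (DFL), a model is judged by the cost of the action that an optimizer takes on its advice (Donti et al., 2017). Training requires the derivative of this cost in the model parameters. Lee et al. (2026) obtained a closed form for point predictions, and Anonymous (2027, Theorem 2) extended it to predictive distributions:

$$\nabla_\theta f(y,z_\theta)=J^\top S\,e. \tag{1}$$

Here $J$ is the parameter Jacobian of the *optimality field*, the predicted expectation of the cost gradient. The residual $e$ compares this field with the observed cost gradient, and $S$ is the sensitivity of the solution. The theorem assumes a polyhedral feasible set, a convex objective that is twice continuously differentiable near the solution, linearly independent active constraints, strict complementarity, and a positive definite reduced Hessian. Its population version also assumes that differentiation commutes with expectation.

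It is not enough for these conditions to hold generically. Let $z\in[0,1]$ cost $yz$, and let the predicted coefficient be $\theta-\xi$ with $\xi$ Gaussian. Eq. 1 applies almost surely and returns zero, although the expected cost has nonzero slope for $y\ne0$. Adding a term for jumps does not repair the formula either. In Section 6 the objective is smooth and strictly convex, the decision is continuous, and Eq. 1 holds almost surely, yet it captures an arbitrarily small fraction of the gradient.

We show that all three factors survive once $S$ is allowed to be a measure. To construct it, we prescribe one coordinate of the decision and let the problem determine the offset that produces it. The decision may be discontinuous as a function of the offset, but it has a square-integrable derivative in the prescribed coordinate. This estimate lets us pass to the limit from finite feasible sets, and it also controls the variance of a gradient estimator.

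The paper makes three contributions.

1. **The regret gradient without solution regularity.** Theorem 3 extends Eq. 1 to all compact feasible sets and all parameter values, with no constraint qualification, curvature, convexity, or uniqueness. The exchange of derivative and expectation becomes a conclusion.
2. **An unbiased estimator from one solve.** Theorem 4 estimates the whole gradient, including its singular part, with a sharp second-moment bound.
3. **Regret as field matching.** Proposition 5 extends the correspondence between regret and field error from gradients to values.

## 2 RELATED WORK

**Decision-Focused Learning.** Randomly perturbed optimizers have exact gradients when the parameters enter through a linear cost (Abernethy et al., 2014; Berthet et al., 2020). We use the same perturbation. Their integration by parts does not apply here, because a change of distribution changes the objective by a nonlinear function of the decision. Direct loss minimization allows nonlinear scores on finite decision sets and expresses the gradient as a limit of differences, which is biased at a finite step (McAllester et al., 2010; Song et al., 2016; Lorberbom et al., 2019). The closest measure-valued result is that of Ziliaskopoulos et al. (2026). For linear costs on polytopes, they identify the curvature of regret with a matrix measure on the walls of the normal fan and approximate it by regularization. Their measure is a marginal of ours in that case. We treat nonlinear objectives on arbitrary compact sets and sample the measure without bias.

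**Sensitivity Analysis of Optimal Solutions.** Classical sensitivity theory is presented by Bonnans & Shapiro (2000). Conservative Jacobians cover nonsmooth solution maps under strong monotonicity, which excludes jumps (Bolte et al., 2024), and we take path differentiability from Bolte & Pauwels (2021). Tao & Xu (2026) give necessary optimality conditions for integrated learning with convex and nonconvex decision problems. Chain rules for functions of bounded variation average the gradient across jumps (Vol'pert, 1967; Ambrosio & Dal Maso, 1990). Applied jointly in the parameter and the offset, they do not determine the derivative at a prescribed parameter.

**Boundary Terms and Convex Potentials.** Several of our tools have precedents. The wall formula for finite sets is familiar from semi-discrete optimal transport (Kitagawa et al., 2019), and its smooth counterpart is the linearized Monge–Ampère operator (González-Sanz & Sheng, 2024). Weakly continuous measures on the graph of a subdifferential go back to Fu (1989) and Alberti & Ambrosio (1999). Suggala & Netrapalli (2020) proved stability of linearly perturbed nonconvex minimizers, and we use a Gaussian version as a lemma. Sampling the discontinuities of an integrand is the idea behind the estimators of Gong & Ho (1987) and Lee et al. (2018). Our estimator needs no description of where the discontinuities lie.

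## 3 DISTRIBUTIONAL DECISIONS WITHOUT REGULARITY

### 3.1 PROBLEM SETTING

We fix a context and omit it from the notation. Let $\mathcal Z\subset\mathbb R^d$ be nonempty and compact, with convex hull $K$ and Gaussian width $w=\mathbb E\max_{z\in\mathcal Z}N^\top z$, where $N\sim\mathcal N(0,I)$. The realized cost is $f(y,z)=r(z)+\phi(y,z)$. A distribution $Q$ defines the objective $F_Q=r+\mathbb E_Q\phi(Y,\cdot)$. The true distribution is $P$, the model is $Q_\theta$ with $\theta$ in an open subset of $\mathbb R^p$, and $F_\theta=F_{Q_\theta}$.

For a continuous objective $F$ and an *offset* $\xi\in\mathbb R^d$, let

$$u_F(\xi)=\max_{z\in\mathcal Z}\{\xi^\top z-F(z)\},\qquad z_F(\xi)\in A_F(\xi)=\arg\min_{z\in\mathcal Z}\{F(z)-\xi^\top z\}.$$

Subscripts $\theta$ and $Q$ stand for $F_\theta$ and $F_Q$. The function $u_F$ is convex and $\partial u_F=\operatorname{conv}A_F$. Hence the decision is unique for almost every offset, and tie-breaking does not affect integrals over $\xi$.

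A Lipschitz function $g$ on $K$ is *path differentiable* if there is a map $\mathcal Dg$ with nonempty values and compact graph such that, along every absolutely continuous curve $x$ in $K$ and for almost every $t$,

$$(g\circ x)'(t)=q^\top x'(t)\quad\text{for all }q\in\mathcal Dg(x(t)). \tag{2}$$

We write $\nabla g$ for any Borel selection of $\mathcal Dg$. The class is a vector space. It contains every locally Lipschitz function that is convex, $C^1$, or semialgebraic near $K$ (Bolte & Pauwels, 2021). We make two assumptions.

**(A1)** The functions $r$, $\phi(y,\cdot)$, and $\mathbb E_{Q_\theta}\phi(Y,\cdot)$ are path differentiable, with gradients $\nabla r$, $\psi(y,\cdot)$, and $\Phi_\theta=\mathbb E_{Q_\theta}\psi(Y,\cdot)$.

**(A2)** For each $\theta$ there is a map $\dot F_\theta:K\to\mathbb R^p$ with path differentiable components such that the Lipschitz constant on $K$ satisfies
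$$\operatorname{Lip}\big(F_{\theta+h}-F_\theta-h^\top\dot F_\theta\big)=o(\|h\|).$$

The gradients of these components are the columns of the field Jacobian $J_\theta(z)\in\mathbb R^{d\times p}$. Assumption (A2) holds when $\Phi_\theta(z)$ and $\partial_\theta\Phi_\theta(z)$ are jointly continuous. It also holds for nonsmooth costs when the model puts differentiable weights on finitely many fixed scenarios. Neither assumption concerns the solution.

The offset shifts the predicted field, so the field residual is

$$e_\theta(y,z,\xi)=\Phi_\theta(z)-\xi-\psi(y,z).$$

Let $\rho_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$. A *weight* is a continuous function $\rho$ with $|\rho|\le C\rho_\sigma$ for some $C$ and $\sigma$. We study

$$\mathcal L(\theta;y)=\int\rho(\xi)f(y,z_\theta(\xi))\,d\xi,\qquad R(\theta)=\int\rho(\xi)\Big[F_P(z_\theta(\xi))-\min_{\mathcal Z}F_P\Big]d\xi.$$

Every continuous function of compact support is a weight, so the results can be localized to any neighborhood of $\xi=0$. For $\rho=\rho_\sigma$, $R$ is the regret of a randomized decision rule, and it is at most $\sigma w$ when $Q_\theta=P$.

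### 3.2 POINTWISE SENSITIVITY

We first record how far a pointwise formula extends. The argument is a standard use of conjugacy.

**Proposition 1 (Pointwise representation).** *Suppose that, for a symmetric matrix $S$,*
$$u_\theta(\xi+k)=u_\theta(\xi)+k^\top z^*+\tfrac12k^\top Sk+o(\|k\|^2),$$
*and that $F_\theta$, $\dot F_\theta$, and $f(y,\cdot)$ are differentiable at $z^*$ with the gradients named above. Then, for every choice of minimizers,*
$$\nabla_\theta f(y,z_\theta(\xi))=J_\theta(z^*)^\top S\,e_\theta(y,z^*,\xi).$$

At a regular solution in the sense of Anonymous (2027), the expansion holds at $\xi=0$ with their sensitivity matrix. Since their problems are convex, intersecting the feasible set with a small ball around the solution changes nothing locally. Proposition 1 therefore contains Eq. 1.

By Alexandrov's theorem, the expansion holds at almost every offset in every problem. However, integrating the pointwise formula can give the wrong gradient, as the example in Section 1 shows.

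### 3.3 THE SENSITIVITY MEASURE

Let $v_i$ be the $i$th coordinate vector, $I_i=(\min_{\mathcal Z}z_i,\max_{\mathcal Z}z_i)$, and $\Omega_i=I_i\times v_i^\perp$. For $\omega=(c,\eta)\in\Omega_i$, the *slice problem* is the following minimization over probability measures $\mu$ on $\mathcal Z$:

$$W(c,\eta)=\min_\mu\Big\{\int\big(F(z)-\eta^\top z\big)d\mu\ :\ \int z_i\,d\mu=c\Big\}. \tag{3}$$

When $\mathcal Z$ and $F$ are convex, Jensen's inequality reduces it to minimizing $F(z)-\eta^\top z$ over $\mathcal Z$ subject to $z_i=c$.

The value $W$ is convex in $c$ and concave in $\eta$. For almost every $\omega$ we may therefore define

$$s=\partial_cW,\qquad \zeta=cv_i-\nabla_\eta W,\qquad \Xi=\eta+sv_i.$$

These are the multiplier of the added constraint, the mean optimal decision, and the offset that produces this decision. Their dependence on $i$ is left implicit.

**Proposition 2 (Sensitivity measure).** *For every compact $\mathcal Z$ and continuous $F$, the weak derivative $\partial_c\zeta$ belongs to $L^2_{\rm loc}(\Omega_i)$ for each $i$. The formula*

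$$\int\chi\,d(\mathbf S_F)_{ij}=\int_{\Omega_i}\chi(\zeta,\Xi)\,\partial_c\zeta_j\,d\omega \tag{4}$$

*defines a symmetric positive semidefinite matrix of Radon measures on $K\times\mathbb R^d$. For every $i$, every Borel $\chi\ge0$, and every $\sigma>0$,*

$$\int_{\Omega_i}\chi(\zeta,\Xi)\|\partial_c\zeta\|^2d\omega\le\int\chi\,d\operatorname{tr}\mathbf S_F,\qquad \int\rho_\sigma(\xi)\,d\operatorname{tr}\mathbf S_F\le\frac w\sigma. \tag{5}$$

Where $z_F$ is continuously differentiable with Jacobian $S(\xi)$, the substitution $c=v_i^\top z_F(\eta+sv_i)$ shows that $\mathbf S_F$ is $S(\xi)\,d\xi$, placed on the graph of $z_F$. Where the decision jumps from $a$ to $b$, the measure is spread along $[a,b]$. It also records continuous motion that occurs on a null set of offsets. Appendices A.2–A.4 contain the proof.

## 4 THE REGRET GRADIENT THROUGH THE SENSITIVITY MEASURE

### 4.1 EXACT GRADIENT REPRESENTATION

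At $\operatorname{tr}\mathbf S_F$-almost every $(z,\xi)$, the set $\operatorname{conv}A_F(\xi)$ is either the point $z$ or a segment through $z$ (Lemma 6). For a path differentiable $g$, we define the *effective gradient* $\overline{\nabla g}(z,\xi)$ in these two cases.

- If $A_F(\xi)=\{z\}$, it is $\nabla g(z)$.
- If $\operatorname{conv}A_F(\xi)$ is a segment, it is the gradient at $z$, along the segment, of the convex envelope of $g|_{A_F(\xi)}$.

At kinks of the envelope we average the two slopes, and in all remaining cases we use zero. Then $\|\overline{\nabla g}\|\le\sup_K\|\nabla g\|$. For $F=F_\theta$ and $g=h^\top\dot F_\theta$, we write $\overline{J_\theta h}$.

Call $\theta$ *unambiguous* if $\dot F_\theta$ is affine on $A_\theta(\xi)$ at $\operatorname{tr}\mathbf S_\theta$-almost every point. In that case $\overline{J_\theta h}=\bar J_\theta h$. Here $\bar J_\theta=J_\theta(z)$ at a unique optimum, and on a segment $[a,b]$,

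$$\bar J_\theta=\frac{(b-a)\big(\dot F_\theta(b)-\dot F_\theta(a)\big)^\top}{\|b-a\|^2}.$$

Call the problem *mixed-binary convex* if $\mathcal Z$ is a union of convex pieces $\{x\}\times\mathcal Z_x$ with $x\in\{0,1\}^k$, and every $F_\theta$ is convex on each piece. Convex problems have $k=0$. Binary problems with arbitrary objectives have $k=d$.

**Theorem 3 (Exact field representation on every compact set).** *Let $\mathcal Z$ be compact, let (A1) and (A2) hold, and let $\rho$ be a weight.*

(i) *For every parameter $\theta$, direction $h$, and observation $y$,*
$$\lim_{t\downarrow0}\frac{\mathcal L(\theta+th;y)-\mathcal L(\theta;y)}t=\int\rho(\xi)\;\overline{J_\theta h}^{\,\top}\,d\mathbf S_\theta(z,\xi)\;e_\theta(y,z,\xi). \tag{6}$$

(ii) *At every unambiguous $\theta$, the function $\mathcal L(\cdot;y)$ is Fréchet differentiable and*
$$\nabla_\theta\mathcal L(\theta;y)=\int\rho\;\bar J_\theta^\top\,d\mathbf S_\theta\;e_\theta. \tag{7}$$
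*Almost every $\theta$ is unambiguous. For mixed-binary convex problems every $\theta$ is unambiguous, and for convex problems $\bar J_\theta$ may be replaced by $J_\theta$.*

(iii) *Suppose that $F_P$ is finite, $\psi$ is jointly measurable, and $\mathbb E_P\sup_K\|\psi(Y,\cdot)\|<\infty$. Then these derivatives commute with $\mathbb E_P$. Thus (i) and (ii) hold for $R$ with residual $\Phi_\theta-\xi-\Phi_P$, where $\Phi_P=\mathbb E_P\psi(Y,\cdot)$.*

*In Eqs. 6 and 7, $e_\theta$ may be replaced by $-\nabla_zf(y,z)$.*

On a finite feasible set, the change in cost along a path of objectives is a sum over decision switches. The first bound in Eq. 5 carries this identity to any compact set, which gives the formula at almost every point of the path. To reach a prescribed point, we show that the integral is right-continuous along the path. Kinks of the realized cost do not break this continuity, because $\mathbf S_\theta$ annihilates the difference between any two of its subgradients. The full argument is in Appendix A.5.

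### 4.2 AN UNBIASED GRADIENT FROM ONE SOLVE

Eq. 4 expresses the possibly singular measure $\mathbf S_\theta$ through ordinary integrals, so it can be sampled. Let $\gamma_\sigma$ be the density of $\mathcal N(0,\sigma^2)$. Draw $i$ uniformly from $\{1,\dots,d\}$, then draw $c$ uniformly from $I_i$ and, independently, $\eta\sim\mathcal N(0,\sigma^2I)$ in $v_i^\perp$. Solve the slice problem for $F_\theta$ and return

$$\widehat G=-\,d\,|I_i|\;\gamma_\sigma(s)\;[\nabla_zf(y,\zeta)]_i\;\bar J_\theta(\zeta,\Xi)^\top\partial_c\zeta. \tag{8}$$

If $I_i$ is empty, return zero.

**Theorem 4 (One-solve estimator).** *Let $\rho=\rho_\sigma$ and let $\theta$ be unambiguous. Suppose that $\|\nabla_zf(y,\cdot)\|\le L$ and $\|J_\theta\|_{\rm op}\le\Lambda$ on $K$, and put $D=\max_i|I_i|$. Then*

$$\mathbb E\,\widehat G=\nabla_\theta\mathcal L(\theta;y),\qquad \mathbb E\|\widehat G\|^2\le\frac{d\,D\,w\,L^2\Lambda^2}{\sqrt{2\pi}\,\sigma^2}.$$

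*In every dimension there is a binary problem for which $\|\nabla_\theta\mathcal L\|^2$ equals this bound. On that problem no unbiased estimator has a smaller second moment.*

For a convex problem, Eq. 8 uses one solve with one added equality, its multiplier, the derivative of the solution in the right-hand side $c$, and one vector–Jacobian product through the model. Proposition 2 guarantees that this derivative is defined with probability one. The one-solve property of Eq. 1 thus extends to linear programs, piecewise-linear costs, and degenerate or curved constraints. For a nonconvex problem, Eq. 3 is a Lagrangian relaxation with a single multiplier and may require several calls to the original solver.

## 5 REGRET AS FIELD MATCHING

Anonymous (2027) identifies regret with a weighted field error at the level of gradients and local expansions. The sensitivity measure gives an identity between their values. Let

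$$R^\xi(Q)=F_P(z_Q(\xi))-\xi^\top z_Q(\xi)+u_P(\xi)$$

be the regret when the offset belongs to both the true and the predicted cost.

**Proposition 5 (Value identity).** *Let (A1) hold for $P$ and $Q$. Put $Q_t=P+t(Q-P)$, $\varepsilon=\Phi_Q-\Phi_P$, and*
$$E(t)=\int\rho\;\varepsilon^\top d\mathbf S_{Q_t}\,\bar\varepsilon,$$
*where $\bar\varepsilon$ is the effective gradient of $F_Q-F_P$ for the objective $F_{Q_t}$. For every $\tau\in[0,1]$,*
$$\int\rho(\xi)R^\xi(Q_\tau)\,d\xi=\int_0^\tau tE(t)\,dt.$$
*As $\tau\downarrow0$, this equals $\tfrac12\tau^2E(0)+o(\tau^2)$. For convex problems and $t<1$, $\bar\varepsilon$ may be replaced by $\varepsilon$.*

In a convex problem, averaged regret is therefore exactly a squared field error. The measures $\mathbf S_{Q_t}$ specify the decisions and directions in which that error counts.

## 6 EXAMPLES

The following calculations show why the features of Theorems 3 and 4 are needed. In each, $d=1$, $y=1$, and $\rho=\rho_\sigma$. Unless stated otherwise, $r=0$, $\phi(y,z)=yz$, and $Q_\theta$ has mean $\theta$.

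**Jump corrections are not enough.** Let $\mathcal Z=[0,1]$, and let $C\subset[0,1]$ be closed and nowhere dense, with measure $1-\delta$. Choose a $C^\infty$ function $r$ such that, on $[0,1]$, $0\le r'\le1$ and $r''\ge0$ vanishes exactly on $C$. The objective is strictly convex and the decision is continuous. Since $r'(C)$ is null, the hypotheses of Eq. 1 hold at almost every offset. Theorem 3 gives

$$\mathcal L'(0)=-\int_0^1\rho(r'(c))\,\big(r'(c)+1\big)\,dc.$$

By the substitution $\xi=r'(c)$, the average of Eq. 1 is the same integral over $[0,1]\setminus C$ only. For fixed $\sigma$, it recovers an $O(\delta)$ fraction of the gradient.

**The pointwise formula can have infinite variance.** Let $\mathcal Z=[-1,1]$, $r(z)=z^4/4$, and $\theta=0$. For $0<|\xi|<1$, Eq. 1 gives $-\tfrac13(1+\xi)|\xi|^{-2/3}$, which is not square integrable. The estimator in Eq. 8 is bounded.

**Directional derivatives are needed.** Let $\mathcal Z=\{-1,0,1\}$ and $\phi(y,z)=yz^2$. Then $\mathcal L(\theta)=1-\Pr(|\xi|<\theta)$, which has a kink at zero. For $h=1$ and $h=-1$, the convex envelopes are $|z|$ and $-1$. Eq. 6 returns the correct derivatives, $-2\rho(0)$ and $0$.

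**Some averaging is needed.** Let $\mathcal Z=[0,1]$, and let $Q_\theta$ have the smooth mean $e^{-1/\theta^2}\sin(1/\theta)$. At $\xi=0$, the realized cost switches between $0$ and $1$ infinitely often near $\theta=0$. Its distributional derivative is not even a locally finite measure.

## 7 CONCLUSION

The factorization of the regret gradient into Jacobian, sensitivity, and residual does not depend on regularity of the solution. After integration over a field offset, it holds on every compact feasible set and at every parameter, and for convex problems one solve estimates it without bias. We still require the field to be differentiable in the parameters, which excludes models that move the kinks of a nonsmooth expected cost. The feasible set is also independent of the parameters. Our results are theoretical, and we have not evaluated the estimator on benchmarks.

## A PROOFS

### A.1 PROOF OF PROPOSITION 1

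*Proof.* The expansion implies $A_\theta(\xi)=\{z^*\}$. Put $\tilde F(x)=F_\theta(x)-\xi^\top x$, $G=F_{\theta+h}-F_\theta$, $t=\|h\|$, and $z=z_{\theta+h}(\xi)$. By (A2), $\operatorname{Lip}G\le Ct$ for some $C>0$ and all small $t$. Optimality of $z$ and the definition of $u_\theta$ give

$$Ct\|z-z^*\|\ge\tilde F(z)-\tilde F(z^*)\ge k^\top(z-z^*)-O(\|k\|^2).$$

Taking $k$ of length $2Ct$ in the direction of $z-z^*$ yields $\|z-z^*\|=O(t)$. Let $k_0=-J_\theta(z^*)h$ and $x=z_\theta(\xi+k_0)$. The same argument yields $\|x-z^*\|=O(t)$.

By (A2) and differentiability of $\dot F_\theta$, we have $G(z)-G(x)=-k_0^\top(z-x)+o(t^2)$. Comparing $z$ with $x$ therefore gives

$$k_0^\top z-\tilde F(z)\ge u_\theta(\xi+k_0)-o(t^2).$$

Hence, for fixed $\delta>0$ and uniformly over unit vectors $v$,

$$\delta t\,v^\top z\le u_\theta(\xi+k_0+\delta tv)-u_\theta(\xi+k_0)+o(t^2)\le\delta t\,v^\top(z^*+Sk_0)+\tfrac12\delta^2t^2\|S\|+o(t^2).$$

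Letting $t\to0$ and then $\delta\to0$ proves $z=z^*-SJ_\theta(z^*)h+o(t)$.

For a linear $G$, the same proof gives $z_\theta(\xi+k)=z^*+Sk+o(\|k\|)$. Since $\tilde F(z_\theta(\xi+k))$ is minimal at $k=0$, we get $S(\nabla F_\theta(z^*)-\xi)=0$. The claim follows from the chain rule and $e_\theta=\nabla F_\theta-\xi-\nabla_zf$. □

### A.2 STRUCTURE OF THE SLICES

In the lemmas below, $f$ and $g$ are path differentiable functions of $z$. Let $\hat g(\omega)$ be the least value of $\int g\,d\mu$ over the optimal measures in Eq. 3.

**Lemma 6.** *Fix $i$.*

(a) *For almost every $\omega$, the optimal measures are exactly the feasible measures supported on $A_F(\Xi)$. They all have mean $\zeta$.*

(b) *For almost every $\eta$, there are countably many intervals of values of $c$, called switching intervals, with disjoint interiors. Inside each, $\Xi$ is constant, $\operatorname{conv}A_F(\Xi)$ is a segment $[a,b]$, and $\zeta$ moves affinely from $a$ to $b$. For almost every other $c$, $A_F(\Xi)=\{\zeta\}$.*

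(c) *If $\partial_c\zeta\in L^2_{\rm loc}$, then $\partial_c\hat g=\overline{\nabla g}(\zeta,\Xi)^\top\partial_c\zeta$ in the weak sense.*

*Proof.* (a) The projection onto $v_i^\perp$ of the mean of an optimal measure is a subgradient of $-W(c,\cdot)$ at $\eta$. The mean is therefore $\zeta$. Convexity in $c$, which holds on the closure of $I_i$, gives for every $z\in\mathcal Z$

$$F(z)-\eta^\top z\ge W(z_i,\eta)\ge W(c,\eta)+s(z_i-c).$$

A feasible measure is optimal exactly when it is supported on the points where the two ends are equal. Since an optimal measure exists, these points form $A_F(\Xi)$.

(b) Fix $\eta$ such that (a) holds for almost every $c$. The intervals
$$C_s=\{z_i:z\in\operatorname{conv}A_F(\eta+sv_i)\}$$
are the subdifferentials of the convex function $s\mapsto u_F(\eta+sv_i)$. Those of positive length have disjoint interiors, and we take them as the switching intervals.

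On $C_s$ we have $W=sc-u_F(\eta+sv_i)$, so $\Xi$ is constant in its interior. If $\operatorname{conv}A_F(\Xi)$ had dimension at least two, each section $z_i=c$ with $c$ interior to $C_s$ would contain several points. This contradicts (a), so the set is a segment. Outside the switching intervals, $C_{s(c)}=\{c\}$. Every Dirac mass on $A_F(\Xi)$ is then optimal, so $A_F(\Xi)=\{\zeta\}$.

(c) For almost every $\eta$, take the locally absolutely continuous representative of $\zeta(\cdot,\eta)$. By (a) and (b), $\hat g$ agrees almost everywhere with the function $\tilde g$ that equals the convex envelope at $\zeta$ on switching intervals and $g\circ\zeta$ elsewhere. The two expressions agree at the endpoints of these intervals.

Any interval $[c,c']$ splits into at most three parts, each of which either lies in a switching interval or has $\tilde g=g\circ\zeta$ at both ends. The envelope has slope at most $\operatorname{Lip}g$ in absolute value, so

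$$|\tilde g(c')-\tilde g(c)|\le\operatorname{Lip}(g)\int_c^{c'}\|\partial_c\zeta\|.$$

Thus $\tilde g$ is locally absolutely continuous. On switching intervals, its derivative is as claimed by the definition of $\overline{\nabla g}$. Elsewhere the claim follows from Eq. 2, because two absolutely continuous functions have equal derivatives almost everywhere on the set where they agree. □

Once Proposition 2 is known for $(\mathcal Z,F)$, we may define

$$B_F(f,g)=\int\rho\;\nabla f^\top d\mathbf S_F\,\overline{\nabla g}=\sum_i\int_{\Omega_i}\rho(\Xi)\,[\nabla f(\zeta)]_i\,\partial_c\hat g\,d\omega. \tag{9}$$

Positive semidefiniteness and Eq. 5 give

$$|B_F(f,g)|\le C\,\sup\|\nabla f\|\,\sup\|\nabla g\|\;w/\sigma. \tag{10}$$

Since $\partial_c\zeta_i=1$ on $\Omega_i$, the measure $\operatorname{tr}\mathbf S_F$ is the sum of the images of Lebesgue measure on the sets $\Omega_i$. A property of $(\zeta,\Xi)$ that holds almost everywhere on each $\Omega_i$ thus holds $\operatorname{tr}\mathbf S_F$-almost everywhere.

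### A.3 FINITE FEASIBLE SETS

**Lemma 7.** *If $\mathcal Z$ is finite, then Proposition 2 holds. Moreover, for $\tau\ge0$ and every Lipschitz function $G$,*

$$\int\rho\,\big[f(z_{F+\tau g})-f(z_F)\big]d\xi=-\int_0^\tau B_{F+tg}(f,g)\,dt, \tag{11}$$

$$\int\rho_\sigma\,\|z_{F+G}-z_F\|\,d\xi\le\operatorname{Lip}(G)\,w/\sigma. \tag{12}$$

*Proof.* Each nonempty set $\{\xi:A_F(\xi)=A\}$ is a relatively open polyhedron of dimension $d-\dim\operatorname{conv}A$. We call it a cell if $A$ is a point, and a wall if $\operatorname{conv}A$ is a segment $[a,b]$. A wall is orthogonal to $b-a$ and separates the cells of $a$ and $b$.

For almost every $\eta$, the line $\eta+\mathbb Rv_i$ meets only cells and transversal walls, and the switching intervals cover $I_i$. At a wall, write $\zeta=a+\lambda(b-a)$. Then

$$\partial_c\zeta=\frac{b-a}{b_i-a_i},\qquad dc\,d\eta=\frac{(b_i-a_i)^2}{\|b-a\|}\,d\lambda\,d\mathcal H^{d-1}(\xi),$$

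where $\mathcal H^{d-1}$ is surface measure. Summing over walls $V$ gives

$$\int\chi\,d\mathbf S_F=\sum_V\frac{(b-a)(b-a)^\top}{\|b-a\|}\int_V\int_0^1\chi\big(a+\lambda(b-a),\xi\big)\,d\lambda\,d\mathcal H^{d-1}. \tag{13}$$

This measure is symmetric and positive semidefinite. On walls with $a_i\ne b_i$, we have $\|\partial_c\zeta\|^2dc\,d\eta=\|b-a\|\,d\lambda\,d\mathcal H^{d-1}$, which is the trace in Eq. 13. This proves the first bound in Eq. 5. The divergence theorem on each cell proves the second:

$$\sum_V\|b-a\|\int_V\rho_\sigma\,d\mathcal H^{d-1}=-\int z_F^\top\nabla\rho_\sigma\,d\xi=\frac1{\sigma^2}\int\rho_\sigma\,\xi^\top z_F\,d\xi\le\frac w\sigma. \tag{14}$$

Next apply the same decomposition to the points $(z,-g(z))\in\mathbb R^{d+1}$ with offset $(\xi,t)$. For almost every $\xi$, the segment $\{\xi\}\times[0,\tau]$ begins and ends in cells and meets only cells and transversal walls. A lifted wall lies in the hyperplane

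$$(b-a)^\top\xi=F(b)-F(a)+t\,\big(g(b)-g(a)\big).$$

As $t$ increases across it, the decision moves to the endpoint with smaller $g$. The projection of this wall to offset space has volume element

$$d\xi=\frac{|g(b)-g(a)|}{\|b-a\|}\,d\mathcal H^{d-1}dt.$$

If $g$ is not affine on a collinear triple, then $F+tg$ is affine on that triple for at most one $t$. Thus, for all but finitely many $t$, the walls of $F+tg$ are exactly the sections of the lifted walls, and $g$ is affine on their optimal sets. Summing the switches, the left side of Eq. 11 equals

$$-\int_0^\tau\sum_{V\text{ wall of }F+tg}\frac{(f(b)-f(a))\,(g(b)-g(a))}{\|b-a\|}\int_V\rho\,d\mathcal H^{d-1}\,dt.$$

By Eq. 13 and Eq. 2 along $[a,b]$, the inner sum is $B_{F+tg}(f,g)$. This proves Eq. 11.

Finally, take $G$ in place of $g$ and $\tau=1$, and sum the lengths of the switches. The left side of Eq. 12 is at most $\int_0^1\sum_V|G(b)-G(a)|\int_V\rho_\sigma\,d\mathcal H^{d-1}dt$. Eq. 14 completes the proof. □

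### A.4 PASSAGE TO THE LIMIT AND PROOF OF PROPOSITION 2

**Lemma 8.** *Let compact sets $\mathcal Z_n\subseteq\mathcal Z$ converge to $\mathcal Z$ in Hausdorff distance and have the same intervals $I_i$. Let $F_n\to F$ uniformly on $\mathcal Z$, and suppose that Proposition 2 holds for each $(\mathcal Z_n,F_n)$.*

(a) *Proposition 2 holds for $(\mathcal Z,F)$. For each $\omega$, weak limits of optimal measures in Eq. 3 are optimal.*

(b) *If $\hat g_n\to\hat g$ almost everywhere on every $\Omega_i$, then $B_n(f,g)\to B_F(f,g)$.*

*Proof.* **Convergence of the slices.** Since $\mathcal Z_n\subseteq\mathcal Z$, we have $\liminf W_n\ge W$. For the reverse inequality, move an optimal measure to nearest points of $\mathcal Z_n$. Because $c$ is interior, the constraint can be restored by mixing in a vanishing mass at a point with extreme $i$th coordinate. Hence $W_n\to W$, and limits of optimal measures are optimal.

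If finite convex functions converge pointwise on an open convex set, their subgradients converge to the gradient of the limit wherever that gradient exists (Rockafellar, 1970, Theorem 24.5). Thus $(\zeta_n,\Xi_n)\to(\zeta,\Xi)$ almost everywhere.

By convexity, $|s_n|$ is at most the oscillation of $W_n(\cdot,\eta)$ divided by $\operatorname{dist}(c,\partial I_i)$. So $\Xi_n$ is uniformly bounded on compact subsets of $\Omega_i$, and Eq. 5 bounds $\partial_c\zeta_n$ in $L^2$ on such subsets. Since $\zeta_n\to\zeta$ boundedly, we obtain $\partial_c\zeta\in L^2_{\rm loc}$ and $\partial_c\zeta_n\rightharpoonup\partial_c\zeta$ in $L^2_{\rm loc}$.

**Convergence of the measures.** Let $\chi$ be continuous with $0\le\chi(z,\xi)\le C\rho_\sigma(\xi)$. Put $\chi_n=\chi(\zeta_n,\Xi_n)$ and $\chi_\infty=\chi(\zeta,\Xi)$. The functions $\sqrt{\chi_n}$ are dominated by a multiple of $e^{-\|\eta\|^2/4\sigma^2}$, and $I_i$ is bounded. They therefore converge strongly in $L^2(\Omega_i)$.

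Suppose that $p_n\rightharpoonup p$ in $L^2_{\rm loc}$ and $|p_n|\le C'\|\partial_c\zeta_n\|$. By Eq. 5, $\sqrt{\chi_n}\,p_n$ is bounded in $L^2(\Omega_i)$. Testing against bounded functions of compact support identifies its weak limit as $\sqrt{\chi_\infty}\,p$. Consequently,

$$\int\chi_np_n\to\int\chi_\infty p,\qquad\int\chi_\infty p^2\le\liminf\int\chi_np_n^2. \tag{15}$$

Taking $p_n=\partial_c\zeta_{n,j}$ shows that Eq. 4 defines Radon measures and that $\int\chi\,d\mathbf S_n\to\int\chi\,d\mathbf S_F$. Symmetry, positive semidefiniteness, and both bounds in Eq. 5 pass to the limit. The first bound compares two Radon measures, so it extends to Borel $\chi$. This proves (a).

**Continuous gradients.** Under the hypothesis of (b), Lemma 6(c) allows $p_n=\partial_c\hat g_n$ and $p=\partial_c\hat g$ in Eq. 15. Splitting test functions into positive and negative parts, we conclude that the integrals in Eq. 9 converge whenever $\nabla f$ is replaced by a continuous vector field.

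**Discontinuous gradients.** Choose $C$ and $\sigma$ with $|\rho|\le C\rho_\sigma$. Let $M_n$ and $M$ be the $z$-marginals of $\rho_\sigma\mathbf S_n$ and $\rho_\sigma\mathbf S_F$, with traces $m_n$ and $m$. We have shown that $M_n\to M$ weakly on $K$.

Let $\Pi(z)$ be the orthogonal projector onto the span of $\mathcal Df(z)-\mathcal Df(z)$. It is Borel because $\mathcal Df$ has compact graph. Applying Eq. 2 to the curves $\zeta(\cdot,\eta)$ gives $\Pi(\zeta)\partial_c\zeta=0$ almost everywhere on each $\Omega_i$. By Eq. 4,

$$dM\,\Pi=0. \tag{16}$$

Fix $\delta>0$ and put $L=\sup\|\nabla f\|$. By the theorems of Lusin and Tietze, there are a compact set $K_0$ with $m(K\setminus K_0)\le\delta$, a continuous vector field $\alpha$, and a continuous matrix field $T$ such that

$$\|\alpha\|\le L,\qquad\|T\|_{\rm op}\le1,\qquad(\alpha,T)=(\nabla f,\Pi)\ \text{ on }K_0.$$

Let $K_1$ be the set of $z$ at which $\|(I-T(z))(q-\alpha(z))\|\ge\delta$ for some $q\in\mathcal Df(z)$. This set is closed and disjoint from $K_0$.

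Put $\beta=\nabla f-\alpha$, so that $\|\beta\|\le2L$. Splitting $\beta=T\beta+(I-T)\beta$ outside $K_1$ gives

$$\int\beta^\top dM_n\,\beta\le8L^2\int\operatorname{tr}(T^\top dM_nT)+2\delta^2m_n(K)+4L^2m_n(K_1).$$

The first integral on the right converges to $\int\operatorname{tr}(T^\top dM\,T)$, which is at most $\delta$ by Eq. 16. Since $K_1$ is closed, $\limsup m_n(K_1)\le m(K_1)\le\delta$. Hence

$$\limsup_n\int\beta^\top dM_n\,\beta\le12L^2\delta+2\delta^2w/\sigma,$$

and the same bound holds for $M$. By Cauchy–Schwarz, replacing $\nabla f$ with $\alpha$ changes $B_n(f,g)$ by at most

$$C\Big(\int\beta^\top dM_n\,\beta\Big)^{1/2}\sup\|\nabla g\|\,(w/\sigma)^{1/2},$$

and likewise for $B_F(f,g)$. Letting $n\to\infty$ and then $\delta\to0$ proves (b). □

*Proof of Proposition 2.* Take finite $1/n$-nets $\mathcal Z_n\subseteq\mathcal Z$ that contain a minimizer and a maximizer of each coordinate. Apply Lemma 7 and Lemma 8(a). □

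### A.5 PROOF OF THEOREM 3

*Proof.* **Step 1: Eqs. 11 and 12 hold on every compact set.** Use the same nets. Minimizers over $\mathcal Z_n$ converge wherever the minimizer over $\mathcal Z$ is unique. Both left sides therefore converge by dominated convergence, which proves Eq. 12.

For fixed $\omega$, the slice value of $F+tg$ is concave in $t$, and $\int g\,d\mu$ is a supergradient for every optimal $\mu$. By Fubini's theorem, for almost every $t$ and almost every $\omega$, this integral is the same for all optimal $\mu$. At such points, Lemma 8(a) gives $\hat g_n\to\hat g$. By Lemma 8(b), the integrands on the right of Eq. 11 converge for almost every $t$. They are uniformly bounded by Eq. 10, so Eq. 11 follows.

**Step 2: right continuity.** Fix $\omega$, and let $\mu_t$ attain $\hat g_t(\omega)$ for the objective $F+tg$. For $t>0$, adding the optimality inequalities of $\mu_t$ and $\mu_0$ gives $\hat g_t\le\hat g_0$. As $t\downarrow0$, every weak limit point of $\mu_t$ is optimal for $F$, so $\liminf\hat g_t\ge\hat g_0$. Thus $\hat g_t\to\hat g_0$ everywhere.

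Lemma 8(b), with $\mathcal Z_n=\mathcal Z$, now gives $B_{F+tg}(f,g)\to B_F(f,g)$. By Eq. 11,

$$\frac{d}{dt}\Big|_{t=0^+}\int\rho\,f(z_{F+tg})\,d\xi=-B_F(f,g). \tag{17}$$

**Step 3: stationarity.** Suppose that $F$ is path differentiable, and write $z_t=z_{F+tg}(\xi)$. Optimality gives

$$0\le\big[F(z_t)-\xi^\top z_t\big]-\big[F(z_0)-\xi^\top z_0\big]\le t\operatorname{Lip}(g)\|z_t-z_0\|.$$

By Eq. 12, the integral of the middle expression against $\rho$ is $O(t^2)$. Its right derivative at zero can also be computed from Eq. 17, applied to $f=F$ with weight $\rho$ and to each $f(z)=z_j$ with weight $\xi_j\rho$. Comparing the two gives

$$\int\rho\,(\nabla F-\xi)^\top d\mathbf S_F\,\overline{\nabla g}=0. \tag{18}$$

**Step 4: part (i).** Take $F=F_\theta$, $g=h^\top\dot F_\theta$, and $f=f(y,\cdot)$. By (A2) and Eq. 12, replacing $F_{\theta+th}$ with $F+tg$ changes $\mathcal L$ by $o(t)$. The directional derivative is therefore $-B_F(f,g)$. Since $\mathbf S_\theta$ is symmetric, this is Eq. 6 with $-\nabla_zf$ in place of $e_\theta$. Adding Eq. 18 gives the residual form.

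**Step 5: differentiability.** By Eq. 12, the function

$$h\mapsto\int\rho\,f\big(z_{F_\theta+h^\top\dot F_\theta}\big)\,d\xi$$

is Lipschitz and differs from $\mathcal L(\theta+h;y)$ by $o(\|h\|)$. At an unambiguous $\theta$, its directional derivative at zero is linear in $h$. A Lipschitz function on $\mathbb R^p$ with this property is Fréchet differentiable there. This proves Eq. 7.

**Step 6: almost every parameter is unambiguous.** Subtract constants so that every $F_\theta$ and $\dot F_\theta$ vanishes at one fixed point of $\mathcal Z$. This changes no decision, and the remainder in (A2) becomes $o(\|h\|)$ in the supremum norm.

For fixed $\omega$, the function $\theta\mapsto W_\theta(\omega)$ then has a finite pointwise Lipschitz constant everywhere. By Stepanov's theorem, it is differentiable almost everywhere. At such a point, its gradient equals $\int\dot F_\theta\,d\mu$ for every optimal $\mu$, because the cost of $\mu$ is differentiable in the parameter and touches $W$ from above.

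By Fubini's theorem, for almost every $\theta$, all optimal measures give the same value of $\int\dot F_\theta\,d\mu$ at almost every $\omega$. Suppose that such an $\omega$ lies inside a switching interval. For each component of $\dot F_\theta$, the concave and convex envelopes over $A_\theta(\Xi)$ then agree at the interior point $\zeta$. Their difference is concave and nonnegative, so it vanishes on the whole segment. Hence $\dot F_\theta$ is affine on $A_\theta(\Xi)$.

**Step 7: mixed-binary convex problems.** Let $\operatorname{conv}A_\theta(\xi)=[a,b]$. If $a$ and $b$ lie in different pieces, no interior point of the segment is feasible. Then $A_\theta(\xi)=\{a,b\}$, on which every function is affine.

Otherwise, convexity gives $A_\theta(\xi)=[a,b]$, and $F_\theta$ is affine there. The quotients $(F_{\theta+th}-F_\theta)/t$ with $t>0$ are convex on $[a,b]$, and by (A2) so is $h^\top\dot F_\theta$. Applying this to $h$ and $-h$ shows that $\dot F_\theta$ is affine on $[a,b]$.

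In a convex problem only the second case occurs, so $\hat g=g\circ\zeta$ almost everywhere for $g=h^\top\dot F_\theta$. Eq. 2 and Lemma 6(c) then give $\bar J_\theta^\top\partial_c\zeta=J_\theta^\top\partial_c\zeta$. This completes part (ii).

**Step 8: part (iii).** By Eq. 12 and (A2), for small $h$,

$$|\mathcal L(\theta+h;y)-\mathcal L(\theta;y)|\le C'\|h\|\sup_K\|\nabla_zf(y,\cdot)\|,$$

where $C'$ does not depend on $y$. Dominated convergence exchanges both kinds of derivative with $\mathbb E_P$. Eq. 5 and Fubini's theorem then move the expectation onto the residual. □

### A.6 PROOF OF THEOREM 4

*Proof.* The density of $\eta$ multiplied by $\gamma_\sigma(s)$ is $\rho_\sigma(\Xi)$. Hence

$$\mathbb E\,\widehat G=-\sum_i\int_{\Omega_i}\rho_\sigma(\Xi)\,[\nabla_zf]_i\,\bar J_\theta^\top\partial_c\zeta\,d\omega=-\int\rho_\sigma\,\bar J_\theta^\top d\mathbf S_\theta\,\nabla_zf,$$

which is the gradient by Theorem 3. We have $\|\bar J_\theta\|_{\rm op}\le\Lambda$ and $\gamma_\sigma\le1/(\sqrt{2\pi}\sigma)$. Applying the two bounds of Eq. 5 in turn,

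$$\begin{aligned}\mathbb E\|\widehat G\|^2&\le\frac{dD\Lambda^2}{\sqrt{2\pi}\,\sigma}\sum_i\int_{\Omega_i}\rho_\sigma(\Xi)\,[\nabla_zf]_i^2\,\|\partial_c\zeta\|^2d\omega\\&\le\frac{dD\Lambda^2}{\sqrt{2\pi}\,\sigma}\int\rho_\sigma\|\nabla_zf\|^2\,d\operatorname{tr}\mathbf S_\theta\le\frac{d\,D\,w\,L^2\Lambda^2}{\sqrt{2\pi}\,\sigma^2}.\end{aligned}$$

For sharpness, let $\mathcal Z=\{0,1\}^d$, and let $g$ be the Euclidean distance to the set of vertices of even parity. This function is semialgebraic and $1$-Lipschitz, and along each edge of the cube it is affine with slope $\pm1$. Take $r=0$, $\phi(y,z)=yg(z)$, $Q_\theta=\delta_\theta$, $y=1$, and $\theta=0$. With Clarke subgradients, $L=\Lambda=D=1$, and $w=d/\sqrt{2\pi}$.

Since $F_0=0$, almost every slice has $s=0$, and $\zeta$ runs along an edge. Thus $\widehat G=-d/(\sqrt{2\pi}\sigma)$ almost surely. The squared gradient is $d^2/(2\pi\sigma^2)$, which equals the bound. By Jensen's inequality, every unbiased estimator has at least this second moment. □

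### A.7 PROOF OF PROPOSITION 5

*Proof.* Take $F=F_P$ and $g=F_Q-F_P$, so that $F+tg=F_{Q_t}$. Apply Eq. 11 to $f=F_P$ with weight $\rho$ and to each $f(z)=z_j$ with weight $\xi_j\rho$. This gives

$$\int\rho\,R^\xi(Q_\tau)\,d\xi=-\int_0^\tau\!\!\int\rho\,(\nabla F_P-\xi)^\top d\mathbf S_{Q_t}\,\bar\varepsilon\;dt.$$

Since $\nabla F_P=\nabla F_{Q_t}-t\varepsilon$, Eq. 18 shows that the inner integral equals $-tE(t)$. This proves the identity. The expansion follows because $E(t)=B_{F+tg}(g,g)$ is right-continuous at zero, by Step 2 of Appendix A.5.

In a convex problem with $t<1$, each optimal set is convex and $F_{Q_t}$ is affine on it. The function $g=(F_Q-F_{Q_t})/(1-t)$ is therefore convex there, so $\hat g=g\circ\zeta$. Eq. 2 and Lemma 6(c) allow $\bar\varepsilon$ to be replaced by $\varepsilon$. □
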